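\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}
\def\<{\langle}\def\>{\rangle}
\def\st#1{\vspace{4mm}\noindent\textbf{#1}}

\title{The complete list of simple cubic variance functions in $\R^n$, and the orbits of products of Casalis and Wishart families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simple cubic exponential families on $\R^n$ are known to form $n+3$ orbits under $GL(n+1,\R)$. We determine all the elements of these orbits, with their generating measures, Jorgensen sets and affine invariants. More generally, when $V$ is the variance function of a finite product of simple quadratic and Wishart families, we give an explicit necessary and sufficient condition on $g$ for the transform $T_g(V)$ to be a variance function.

\vspace{4mm}\noindent\textit{Keywords}: natural exponential families, cubic variance functions, Wishart families, Lagrange formula, first passage times.
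\end{abstract}

\section{Introduction}
\subsection{Description}
The group $G=GL(n+1,\R)$ transforms the variance function of a natural exponential family (NEF) on $\R^n$ by an explicit formula $V\mapsto T_g(V)$. Nothing in this formula guarantees that a positive measure stands behind the result. For example, $m(1+m)^2$ on $(0,\infty)$ and $m(1-m)^2$ on $(0,1)$ are both transforms of the Poisson variance $m$. The first belongs to the Abel family and the second to no family. This paper decides which transforms are variance functions, when $V$ comes from a product of simple quadratic and Wishart families.

On the line, Morris \cite{Mo} found the six quadratic types and Letac and Mora \cite{LM} added the six cubic ones. In $\R^n$, Casalis classified the homogeneous quadratic variance functions, which lead to the Wishart families \cite{C1}. She also classified the simple quadratic ones, whose part of degree two is proportional to $mm^T$ \cite{C2}. The variance functions obtained from the latter by $G$ are called simple cubic. The main result of Hassairi and Letac \cite[Theorem 5.4]{HL}, which goes back to Hassairi's notes \cite{H1,H2}, is that they form $n+3$ orbits. It does not say what an orbit contains, and \cite{HL} postpones this question to a second part.

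We prove three things.
\begin{itemize}
\item Theorem 3.1 lists all simple cubic families. In suitable coordinates, $T_g(V)$ is a variance function if and only if the last row of $g^{-1}$ satisfies either a sign condition or an integrality condition. The generating measure is explicit in every case.
\item Theorem 4.1 says when two of these families are affinely equivalent. The $n+3$ orbits divide, according to signs, into $(n+1)(n^2+17n+18)/6$ species. For $n=1$ these are the twelve of Letac and Mora.
\item Theorem 5.1 gives the existence criterion for every finite product of simple quadratic and Wishart families. Theorem 5.6 shows that, outside the $n+3$ orbits, two such products are related by $G$ only if they are related by an affinity and a convolution power.
\end{itemize}

The notes \cite{H1,H2} also contain descriptions of the simple cubic class (see \cite{HH}). We have not had access to their full text, and we claim no priority for the individual laws of Section 3, many of which are classical first passage laws. We know of no published proof of the criterion of Theorem 3.1 for $n\geq2$, nor of an earlier form of Theorems 5.1 and 5.6.

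\subsection{Contents}
Section 2 turns the question into one about the time at which a line leaves a convex set. Section 3 answers it for the $n+3$ orbits, and Section 4 sorts the families obtained. Section 5 treats Wishart families and products.

\subsection{Basic facts on exponential families}
For a NEF $F$ we write $\kappa$ for the cumulant function of a generating measure, $\Theta$ for the interior of its domain and $M_F$ for the domain of the means. The variance function $V_F$ is the inverse Hessian of the Legendre transform $\kappa^*$. The Jorgensen set $\Lambda(F)$ consists of the $\lambda>0$ such that $e^{\lambda\kappa}$ is a Laplace transform. We call $F$ regular if the domain of $\kappa$ is open. In that case $\kappa\to\infty$ at the boundary of $\Theta$, and $F$ is steep, that is, $M_F$ is the interior of the convex support \cite{BN}.

For $g=\left[\begin{smallmatrix}A&b\\c^T&d\end{smallmatrix}\right]\in G$ put $h_g(m)=(Am+b)/(c^Tm+d)$ and, as in \cite{HL},
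$$T_g(V_F)(m)=\frac1{c^Tm+d}\,h_g'(m)^{-1}\,V_F(h_g(m))\,(h_g'(m)^T)^{-1}$$
on $(M_F)_g=\{m;\ c^Tm+d>0,\ h_g(m)\in M_F\}$. We say that $T_g(V_F)$ \emph{is a variance function} if it agrees with the variance function of some NEF on a nonempty open subset of $(M_F)_g$. These NEFs form the $G$-orbit of $F$. The subgroup $G_0$ defined by $c=0$, $d>0$ acts by affinities and convolution powers.

Laplace transforms are those of positive measures, and $\N=\{0,1,\ldots\}$. We use four classical facts.
\begin{itemize}
\item[(L1)] If a real-analytic function on an open convex set equals a Laplace transform on a nonempty open subset, it does so on the whole set. This is Landau's theorem on the abscissa of convergence, applied along segments.
\item[(L2)] A finite pointwise limit of Laplace transforms on an open set is a Laplace transform. So is a restriction to an affine subspace.
\item[(L3)] A signed measure is determined by its transform on an open set. Hence, if a Laplace transform is a convergent power series in $e^\alpha$, the variable dual to $\alpha$ takes its values in $\N$, and each coefficient is a Laplace transform in the other variables.
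\item[(L4)] Let $Z_t$ be a L\'evy process with no positive jumps, whose paths are not nonincreasing. Let $Ee^{uZ_t}=e^{t\Psi(u)}$ and let $T_\lambda$ be its passage time at $\lambda>0$. Then $Ee^{-\Psi(u)T_\lambda}=e^{-\lambda u}$ if $u>0$ and $\Psi(u)>0$. Moreover Kendall's identity holds: $t\,P(T_\lambda\in dt)\,d\lambda=\lambda\,P(Z_t\in d\lambda)\,dt$. See \cite[Theorem VII.1 and Corollary VII.3]{Be}.
\end{itemize}

\section{Leaving a convex set along a line}
\subsection{Admissible directions}
This subsection is a global form of the idea, developed in \cite[Sections 2 and 3]{HL}, of moving the graph of $\kappa$. Let $F$ be regular. Denote dual points of $\R^{n+1}$ by $\xi=(\theta,\sigma)$ and $x=(X,T)$, and put
$$\Phi(\xi)=\sigma+\kappa(\theta),\qquad K=\{\Phi<0\},\qquad C=\{T(m,1);\ m\in M_F,\ T>0\}.$$
The open convex cone $C$ is the set of outer normals of $K$. On $C$, the support function of $K$ is $\Sigma(x)=T\kappa^*(X/T)$, and $\Sigma'(x)$ is the point of $\partial K$ with normal $x$.

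Call $v\in\R^{n+1}$ \emph{proper} if $\<v,x\>>0$ for some $x\in C$. The \emph{exit time}
$$u_v(\xi)=\sup\{s;\ \xi+sv\in K\},\qquad \xi\in K+\R v,$$
is then finite. At the exit point $\xi_*=\xi+u_v(\xi)v$, convexity gives $\partial_v\Phi>0$. Therefore $u_v$ is real-analytic.

\st{Definition.} The vector $v$ is \emph{admissible} if it is proper and $e^{-u_v}$ is the Laplace transform of a measure $\mu_v$.

\vspace{3mm}
By (L1) it suffices to check this on a small open set. Since $u_v(\xi+sv)=u_v(\xi)-s$, the measure $\mu_v$ is carried by the hyperplane $E_v=\{x;\ \<v,x\>=1\}$. We denote by $F_v$ the NEF that it generates there. An affine change of $\xi$ only tilts $\mu_v$ and moves it linearly, so we may describe $K$ in any affine coordinates.

\st{Proposition 2.1.}
\begin{enumerate}
\item Let $v^T$ be the last row of $g^{-1}$. Then $T_g(V_F)$ is a variance function if and only if $v$ is admissible. The corresponding NEF is $F_v$, read in the coordinates $m\mapsto g(m,1)$ of $E_v$.
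\item If $v$ is admissible, $\mu_v$ is carried by $\overline C$, and $F_v$ is steep with domain of the means $C\cap E_v$. Its variance function is
\begin{equation}
(I-xv^T)\,\Delta(x)\,(I-vx^T),\qquad \Delta(x)=\mathrm{diag}\big(TV_F(X/T),0\big).\tag{1}
\end{equation}
Moreover $\Lambda(F_v)=\{\lambda>0;\ v/\lambda\text{ is admissible}\}$.
\end{enumerate}

\st{Proof.} Let $v$ be proper and write $u=u_v$. Differentiating $\Phi(\xi_*)=0$ shows that $x=-u'(\xi)$ equals $\Phi'/\partial_v\Phi$ at $\xi_*$. This point runs over all of $C\cap E_v$. A second differentiation shows that $-u''$ is given by (1), with $\Delta=\Phi''/\partial_v\Phi$. The Legendre transform of $-u$ at $x$ is $\<\xi,x\>+u(\xi)=\<\xi_*,x\>=\Sigma(x)$.

The map $m\mapsto g(m,1)$ sends $(M_F)_g$ onto $C\cap E_v$, which is nonempty exactly when $v$ is proper. The function $\Sigma(g(m,1))=(c^Tm+d)\kappa^*(h_g(m))$ has Hessian
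$$(c^Tm+d)\,h_g'(m)^T\,V_F(h_g(m))^{-1}\,h_g'(m)=T_g(V_F)(m)^{-1}.$$
Adding an affine function to the Legendre transform of a cumulant only changes the generating measure. Part 1 follows.

If $x_0\notin\overline C$, choose $e$ with $\<e,x_0\>>0$ and $\<e,\cdot\>\leq0$ on $C$. Then $\partial_e\Phi\leq0$, so $K+se\subset K$ for $s\geq0$. Since $e^{-u}\leq1$ on $K$, the measure $\mu_v$ does not charge $\{\<e,\cdot\>>0\}$. Thus it is carried by $\overline C\cap E_v$. As the means already fill $C\cap E_v$, this set is the domain of the means and $F_v$ is steep. The last assertion comes from $u_{v/\lambda}=\lambda u_v$. \hfill$\square$

\subsection{Limits and the Lagrange formula}
Let $v$ be proper and $\xi\in K$. Suppose that a sequence of convex functions of $s\geq0$ converges pointwise to $\Phi(\xi+sv)$. The limit changes sign at $u_v(\xi)$, so the points where these functions change sign converge to $u_v(\xi)$. By (L2), admissibility passes to such limits.

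In particular, let a coordinate $\alpha_i$ enter the equation of $K$ through $z_i=e^{\alpha_i}$. Letting $\alpha_i\to-\infty$ preserves admissibility, provided that the remaining vector is proper. We call this \emph{deleting} the coordinate.

The next proposition goes in the opposite direction. It is a case of the Lagrange--Good formula \cite{Go}; we include a short proof. The symbol $[z^k]$ extracts a Taylor coefficient.

\st{Proposition 2.2.} Let $(\alpha_i)_{i\in I}$ be coordinates along which $v$ has components $a_i\leq0$, and let $\bar v$ be obtained by replacing these components by $0$. Suppose that $\bar v$ is proper. Suppose also that, with the other coordinates in a small open set, $U=u_{\bar v}$ extends analytically to $z=0$ as a function of $z=(e^{\alpha_i})_{i\in I}$. Then, for small $z$,
\begin{equation}
e^{-u_v}=\sum_{k\in\N^I}\frac{z^k}{\lambda_k}\,[z^k]\,e^{-\lambda_kU},\qquad \lambda_k=1-\sum_{i\in I}a_ik_i.\tag{2}
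\end{equation}

\st{Proof.} Write $ze^{as}=(z_ie^{a_is})_{i\in I}$ and $s_0=U(0)$. For small $z$, the function $s-U(ze^{as})$ has a unique zero near $s_0$. For positive $z$ it increases through this zero, which is therefore $u_v$. Take a small circle around $s_0$. The residue theorem and an integration by parts give
$$e^{-\lambda u_v}-e^{-\lambda s_0}=\frac{\lambda}{2\pi i}\oint e^{-\lambda s}\log\frac{s-U(ze^{as})}{s-s_0}\,ds .$$
For $\lambda=1$ and $k\neq0$, the coefficient of $z^k$ is
$$\frac1{2\pi i}\oint e^{-\lambda_ks}\,[z^k]\log\frac{s-U(z)}{s-s_0}\,ds.$$
The preceding formula, used with $a=0$ and $\lambda=\lambda_k$, identifies this with $\lambda_k^{-1}[z^k]e^{-\lambda_kU}$. \hfill$\square$

\section{The elements of the $n+3$ $G$-orbits}
\subsection{The models and the list}
Consider the convex sets
$$K=\Big\{(\alpha,\zeta);\ \sum_{i=1}^re^{\alpha_i}<f(\zeta)\Big\}\subset\R^{n+1}$$
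described in the following table, in which $\alpha,k,a\in\R^r$.
$$\begin{array}{c|c|c|c|c|c}
\text{model}&r&\zeta&f(\zeta)&x&v=(a,\omega)\\\hline
\mathrm M&n+1&\text{absent}&1&k&a\\
\mathrm H&n&\eta\in(-\frac\pi2,\frac\pi2)&\cos\eta&(k,y)&(a,w)\\
\mathrm P_r&0,\ldots,n&(\tau,\eta)\in\R\times\R^{n-r}&-\tau-\frac12\|\eta\|^2&(k,t,y)&(a,b,w)
\end{array}$$
Absent components of $v$ are read as $0$. The cone $C$ is defined by $k_i>0$ for all $i$, together with $t>0$ in model $\mathrm P_r$.

By the theorem of Casalis \cite[Theorem 2.1]{C2}, a simple quadratic family has, up to an affinity, one of the cumulants
\begin{equation}
\sum e^{\alpha_i}+\tfrac12\|\eta\|^2,\qquad N\log\Big(1+\sum e^{\alpha_i}\Big),\qquad -p\log\Big(f(\zeta)-\sum e^{\alpha_i}\Big).\tag{3}
\end{equation}
Here $N\geq1$ is an integer, $p>0$, and $f$ is one of the three functions above. We call these families Poisson--Gaussian, multinomial and \emph{negative}. They are regular, and their sets $K$ are the models. To see this, take $\tau=\sigma$ in the first case, the coordinates $\sigma/N$ and $\alpha_i+\sigma/N$ in the second, and the additional coordinate $\alpha_0=\sigma/p$ in the third.

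In the notation of \cite{HL}, $V_{I,r}$ and $V_{IV,r}$ give $\mathrm P_r$, $V_{II}$ and $V_{III}$ give M, and $V_V$ gives H. By Proposition 2.1, the simple cubic families are exactly the families $F_v$ of these $n+3$ models, read in arbitrary affine coordinates.

\st{Definition.} The block $\omega$ is \emph{outgoing} if $w\neq0$ or $b>0$. The \emph{exits} of $v$ are the indices $i$ with $a_i>0$, together with $\omega$ if it is outgoing. We call $v$ a \emph{lattice vector of order} $N\in\{1,2,\ldots\}$ if $\omega=0$, all the $Na_i$ belong to $\{1,0,-1,-2,\ldots\}$, and at least two of them equal $1$.

\vspace{3mm}
Thus $v$ is proper if and only if it has an exit. To write the measures, put $|k|=\sum k_i$ and $k!=\prod\Gamma(k_i+1)$. Let $\mathcal N_t$ be the density of $N(0,tI_{n-r})$, and let $W=t^{|k|-1}\mathcal N_t(y)/k!$. For $s>0$ let $\nu_s$ be the measure with Laplace transform $f^{-s}$. In the three models it is respectively
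$$1,\qquad \frac{2^{s-2}}{\pi\Gamma(s)}\Big|\Gamma\Big(\frac{s+iy}2\Big)\Big|^2dy,\qquad \frac{t^{s-1}}{\Gamma(s)}\mathcal N_t(y)\,dt\,dy$$
(see \cite{Mo} for the second). Finally let $A_0(y)=1$, $A_1(y)=y$ and $A_{j+2}(y)=(y^2+j^2)A_j(y)$.

\st{Theorem 3.1.} In each of the $n+3$ models, $v$ is admissible if and only if it has exactly one exit or is a lattice vector. In the first case $\Lambda(F_v)=(0,\infty)$. For a lattice vector of order $N$ we have $\Lambda(F_v)=\{1/N,2/N,\ldots\}$.

The measure $\mu_v$ is given below. The $k_i$ with $i\in I=\{i;\ a_i\leq0\}$ run over $\N$, we have $t>0$, and $\lambda=1-\sum_{i\in I}a_ik_i$.
$$\begin{array}{l|l|l|l}
&\text{case}&\text{carried by}&\text{measure}\\\hline
1&\omega=0,\text{ single exit }a_1>0&k_1=\lambda/a_1&a_1^{-1}\Gamma(|k|)\,\nu_{|k|}/k!\\
2&\text{lattice of order }N&k\in\N^r,\ \<a,k\>=1&N\,\Gamma(|k|)\,\nu_{|k|}/k!\\
3&\mathrm P_r,\ w=0,\ b<0,\ a_1>0&k_1=(\lambda-bt)/a_1&a_1^{-1}W\,dt\,dy\\
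4&\mathrm P_r,\ w=0,\ b>0&t=\lambda/b&b^{-1}W\,dy\\
5&\mathrm P_r,\ w\neq0&\<w,y\>=\lambda-bt&\|w\|^{-1}W\,dt\,dy\\
6&\mathrm H,\ w\neq0&y=\lambda/w&A_{|k|}(|y|)\,e^{-\pi|y|/2}/(\lambda\,k!)
\end{array}$$
In line 5, $dy$ is Lebesgue measure on the indicated hyperplane of $\R^{n-r}$.

\subsection{Necessity}
The obstruction is that a Laplace transform is holomorphic in a tube, and so controls negative values of $e^{\alpha_1}$. The following proposition holds for any set $K$ of Section 2.

\st{Proposition 3.2.} Let $v$ be admissible, and fix all the coordinates of $\xi$ except $\alpha_1$. Let $\chi$ be real-analytic on $[0,\infty)$, positive on $[0,u_0)$, with a simple zero at $u_0>0$. Assume that
$$\xi+uv\in K\iff e^{\alpha_1}<\chi(u)\quad(0\leq u<u_0),\qquad\text{and}\qquad\sup_{u\geq u_0}|\chi(u)|<\chi(0).$$
Then $\chi'<0$ on $[u_0,\infty)$; in particular $\chi(\infty)<0$. Moreover, there is an integer $N'\geq1$ such that, for large $u$, the difference $\chi(u)-\chi(\infty)$ is a convergent power series in $e^{-u/N'}$ with a simple zero at the origin.

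\st{Proof.} For small $z_1=e^{\alpha_1}$, the exit time is the root of $\chi(u)=z_1$ near $u_0$. Hence $e^{-u_v}=\ell(z_1)$, where $\ell$ is holomorphic near $0$ and
\begin{equation}\ell(\chi(u))=e^{-u}\tag{4}\end{equation}
near $u_0$. The Laplace transform $e^{-u_v}$ is holomorphic for $\mathrm{Re}\,\alpha_1<\log\chi(0)$, and it is $2\pi i$-periodic there by analytic continuation. So $\ell$ extends to the disc of radius $\chi(0)$, and (4) persists on $[u_0,\infty)$.

Differentiating (4) shows that $\chi'$ does not vanish on this interval. Letting $u\to\infty$ shows that $\chi(\infty)$ is a zero of $\ell$, of some order $N'$. Near this point, the branch of $\ell^{1/N'}$ which is positive on its right is biholomorphic. It sends $\chi(u)$ to $e^{-u/N'}$, and its inverse gives the series. \hfill$\square$

\st{Proof of the `only if' part of Theorem 3.1.} Let $v$ be admissible with at least two exits. We show that it is a lattice vector.

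\textsc{The block $\omega$ is not outgoing.} Otherwise assume $a_1>0$ and delete the other $\alpha_i$. Take $\eta=0$ and, in model $\mathrm P_r$, take $\tau=-s$ with $s$ large. Then
$$\chi(u)=e^{-a_1u}\cos(wu)\qquad\text{or}\qquad\chi(u)=e^{-a_1u}\big(s-bu-\tfrac12\|w\|^2u^2\big).$$
The first function satisfies the hypotheses of Proposition 3.2. So does the second, because $\chi(0)=s$, while beyond $u_0$ the function is negative and bounded independently of $s$. In both cases $\chi(\infty)=0$, a contradiction.

From now on $w=0$ and $b\leq0$, so that $f(\zeta+u\omega)=s+|b|u$ with $s=f(\zeta)>0$.

\textsc{The positive $a_i$ are equal.} If $a_1>a_2>0$, delete the other $\alpha_i$ and take $z_2<s/2$. Then
$$\chi(u)=e^{-a_1u}\big(s+|b|u-z_2e^{a_2u}\big).$$
The bracket is concave, positive at $0$, and tends to $-\infty$. It therefore has a single positive zero $u_0$, which is simple. Beyond $u_0$ we have $|\chi|\leq z_2<\chi(0)$. Again $\chi(\infty)=0$, a contradiction.

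\textsc{Integrality.} Let $a_1=a_2>0$. Delete any further coordinate with $a_i>0$, and take $\sum_{i\geq2}z_i<s/2$. Then
$$\chi(u)=-z_2+e^{-a_1u}\Big(s+|b|u-\sum_{i\in I}z_ie^{a_iu}\Big).$$
Since $e^{a_1u}\chi(u)$ is concave, Proposition 3.2 applies as before, with $\chi(\infty)=-z_2$. The bracket lies between $s/2+|b|u$ and $s+|b|u$. As $\chi(u)+z_2$ is asymptotic to a nonzero multiple of $e^{-u/N'}$, we get $a_1=1/N'$ and $b=0$. Then $\sum_{i\in I}z_ie^{a_iu}$ is a power series in $e^{-u/N'}$. Its terms being positive, every $N'a_i$ is an integer. \hfill$\square$

\subsection{The generating measures}
\st{Proof of the rest of Theorem 3.1.} We apply Proposition 2.2 to the set $I$. The function $U$ depends on $z$ only through $Z=\sum_{i\in I}z_i$. It is a simple root of
$$f(\zeta+U\omega)-\sum_{i\notin I}z_ie^{a_iU}=Z,$$
and so is analytic at $Z=0$. For $k\in\N^I$, the coefficient $[z^k]$ is $\partial_Z^{|k|}/k!$ at $Z=0$. It remains to compute $e^{-\lambda U}$.

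\textsc{Lines 1 and 2.} Let $a_1$ be the common value of the positive $a_i$. Then
$$e^{-\lambda U}=\Big(\sum_{i\notin I}z_i\Big)^{\lambda/a_1}\,(f(\zeta)-Z)^{-\lambda/a_1}.$$
In line 2 the exponent $N\lambda$ is a positive integer, and we expand the first factor by the multinomial theorem.

\textsc{Line 3.} The Kendall--Ressel formula \cite{LM} states that
$$\int_0^\infty\frac{p\,s^{s+p-1}}{\Gamma(s+p+1)}\,(qe^{-q})^s\,ds=q^{-p}\qquad(p>0,\ q>1).$$
Put $p=\lambda/a_1$, $s=|b|t/a_1$ and $q=a_1z_1e^{a_1U}/|b|$. The inequality $q>1$ says that we are at an exit point. We obtain
$$e^{-\lambda U}=\frac\lambda{a_1}\int_0^\infty\frac{t^{k_1-1}}{\Gamma(k_1+1)}\,e^{\alpha_1k_1+t(Z-f(\zeta))}\,dt,\qquad k_1=\frac{\lambda-bt}{a_1}.$$

\textsc{Line 4.} Here $e^{-\lambda U}=e^{t(Z-f(\zeta))}$ with $t=\lambda/b$. In lines 3 and 4 we then use $e^{-tf(\zeta)}=\int e^{t\tau+\<\eta,y\>}\mathcal N_t(y)\,dy$.

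\textsc{Line 5.} Now $U$ is the larger root of a quadratic equation. The inverse Gaussian integral $\int_0^\infty c\,(2\pi t^3)^{-1/2}e^{-st-c^2/2t}dt=e^{-c\sqrt{2s}}$, with $c=\lambda/\|w\|$, gives
$$e^{-\lambda U}=\frac\lambda{\|w\|}\int_0^\infty\frac{dt}t\int_{\<w,y\>=\lambda-bt}e^{t(\tau+Z)+\<\eta,y\>}\mathcal N_t(y)\,dy.$$

\textsc{Line 6.} With $y=\lambda/w$ we have $e^{-\lambda U}=e^{\eta y-\pi|y|/2}e^{|y|\arcsin Z}$. The last factor solves $(1-Z^2)\varphi''-Z\varphi'=y^2\varphi$, so it equals $\sum_jA_j(|y|)Z^j/j!$.

In every case, each term of (2) is the Laplace transform of the positive measure shown in the table. Summing by monotone convergence shows that $v$ is admissible. The Jorgensen sets follow from Proposition 2.1 and the criterion just proved. \hfill$\square$

\st{Example.} Take $n=2$ and model M. The vector $(1,1,-1)$ gives the masses $(2k_3)!/(k_1!\,k_2!\,k_3!)$ on $k_1+k_2=k_3+1$. Since $k_3$ follows a Tak\'acs law, the variance function has degree three. Yet the family is not infinitely divisible, which cannot happen in degree three on the line. No multiple of $(1,1,-\sqrt2)$ is admissible, although deleting any one coordinate of this vector leaves an admissible one.

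\st{Comment.} The computation of (1) can be made with any equation of $K$. With the equations of the models, $\Delta$ is replaced by $\mathrm{diag}(k)$, $\mathrm{diag}(k,|k|)$ and $\mathrm{diag}(k,0,tI_{n-r})$ respectively. This displays the cubic variance functions of the list.

\section{The $G_0$-orbits of the simple cubic families}
In model $\mathrm P_r$, we divide the blocks $\omega=(b,w)$ into four \emph{classes}: $w\neq0$, and $w=0$ with $b$ positive, zero or negative. The first class is absent when $r=n$.

\st{Theorem 4.1.} Two families $F_v$ and $F_{\tilde v}$ of Theorem 3.1 are affinely equivalent if and only if the following three conditions hold:
\begin{enumerate}
\item they come from the same model;
\item $\tilde a$ is a permutation of $a$;
\item $\tilde w=\pm w$ in model H, and $\omega,\tilde\omega$ are in the same class in model $\mathrm P_r$.
\end{enumerate}
They are in the same $G_0$-orbit if and only if these conditions hold after multiplying $v$ by a positive number.

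\st{Proof.} An affine bijection $E_v\to E_{\tilde v}$ extends to a linear bijection $Q$ of $\R^{n+1}$ with $Q^T\tilde v=v$. By the proof of Proposition 2.1 and homogeneity, it carries $F_v$ to $F_{\tilde v}$ if and only if $\tilde\Sigma\circ Q-\Sigma$ is linear on an open subcone of $C$ meeting $E_v$. By analyticity, this difference is then linear on the convex set $C\cap Q^{-1}\tilde C$.

The gradient $\Sigma'(x)$ tends to infinity when $x$ tends to a nonzero point of $\partial C$. Indeed, a finite limit would be a point of $\partial K$ whose normal is not in $C$. The same holds for $\tilde\Sigma$. So neither of the cones $C$ and $Q^{-1}\tilde C$ contains a boundary point of the other, and $QC=\tilde C$.

A direct maximization gives $\Sigma=\sum k_i\log k_i+J$, where $J$ is, in models M, H and $\mathrm P_r$ respectively,
$$-|k|\log|k|,\qquad y\arctan\frac y{|k|}-\frac{|k|}2\log(|k|^2+y^2),\qquad \frac{\|y\|^2}{2t}-|k|\log t-|k|.$$
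Near a generic point of the facet $k_i=0$ of $C$, the function $\Sigma-k_i\log k_i$ extends analytically. Near a generic point of the facet $t=0$, the function $\Sigma$ is unbounded. The numbers of facets of the two kinds are $(n+1,0)$, $(n,0)$ and $(r,1)$, so they determine the model. Furthermore, after a permutation, $\tilde k_i\circ Q$ is a positive multiple of $k_i$. Comparing the terms $k_i\log k_i$ shows that $\tilde k_i\circ Q=k_i$. This settles model M.

\textsc{Model H.} Write $\tilde y\circ Q=\epsilon y+l(k)$, with $\epsilon\neq0$ and $l$ linear. Since $\partial_y^2J=|k|/(|k|^2+y^2)$, we need $\epsilon^2(|k|^2+y^2)=|k|^2+(\epsilon y+l(k))^2$. Hence $l=0$ and $\epsilon=\pm1$.

\textsc{Model $\mathrm P_r$.} We have $\tilde t\circ Q=\rho^2t$ for some $\rho>0$, and $\|\tilde y\circ Q\|^2-\rho^2\|y\|^2$ must vanish on $t=0$. Therefore $\tilde y\circ Q=\rho Oy+te$, with $O$ orthogonal and $e\in\R^{n-r}$. It follows that $(b,w)=(\rho^2\tilde b+\<e,\tilde w\>,\ \rho O^T\tilde w)$. The orbits of these maps are the four classes.

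Conversely, all the maps $Q$ just found preserve $\Sigma$ up to a linear function. The statement on $G_0$ follows because the convolution power of order $\lambda$ of $F_v$ is $F_{v/\lambda}$. \hfill$\square$

\vspace{3mm}
Define the \emph{species} of $F_v$ by its model, the class of $\omega$ (in model H, whether $w=0$), and the numbers of positive, zero and negative $a_i$. By Theorem 4.1, it depends only on the $G_0$-orbit.

\st{Corollary 4.2.} There are $(n+1)(n^2+17n+18)/6$ species of simple cubic families on $\R^n$.

\st{Proof.} For a given $r$, Theorem 3.1 allows $r+1$ sign patterns for each outgoing class, $r$ for the class $w=0$, $b<0$, and $r(r+1)/2$ for $\omega=0$. Thus M and H each contribute $(n+1)(n+2)/2$. The models $\mathrm P_r$ together contribute
$$\frac{(n+1)(n+2)}2+n(n+1)+\frac{n(n+1)(n+2)}6.\eqno\square$$

\st{Example.} There are $12$, $28$ and $52$ species for $n=1,2,3$. For $n=1$ we recover the list of \cite{LM}.
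\begin{itemize}
\item $\mathrm P_0$ gives the normal ($w=0$) and inverse Gaussian ($w\neq0$) families.
\item In $\mathrm P_1$, the signs $(0,+)$, $(-,+)$, $(+,0)$, $(+,-)$ of $(a,b)$ give the Poisson, Abel, gamma and Kendall--Ressel families.
\item In M, the signs $(+,+)$, $(+,0)$, $(+,-)$ give the binomial, negative binomial and Tak\'acs families.
\item In H, the cases $a>0$, $a=0$, $a<0$ give the hyperbolic, strict arcsine and large arcsine families.
\end{itemize}

\section{The $G$-orbits of products of Casalis and Wishart families}
\subsection{Active and passive factors}
Let $\Omega$ be an irreducible symmetric cone of rank $R\geq2$ and Peirce constant $d$. Its determinant is an irreducible polynomial of degree $R$. By Gindikin's theorem \cite[Theorem VII.3.1]{FK}, the function $\det(A)^{-p}$ with $p>0$ is a Laplace transform on $\Omega$ if and only if $p$ belongs to
$$\mathcal G=\{d/2,\ d,\ldots,(R-1)d/2\}\cup\big((R-1)d/2,\infty\big).$$
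The Wishart family then has cumulant $-p\log\det(-\theta)$ and Jorgensen set $\mathcal G/p$. If $P$ is a principal minor of order $l$, then \cite[Proposition VII.1.2]{FK} and analytic continuation in $t$ give
\begin{equation}
P(-\partial/\partial A)\det(A)^{-t}=b_l(t)\det(A)^{-t}P(A^{-1}),\qquad b_l(t)=\prod_{i=0}^{l-1}(t-id/2).\tag{5}
\end{equation}

In this section $F=F_1\times\cdots\times F_q$, where each factor is a one-dimensional Gaussian or Poisson family, a multinomial family, a negative family or a Wishart family. By (3), this covers all finite products of simple quadratic and Wishart families, up to affinity. Write $v=(\gamma_1,\ldots,\gamma_q,\beta)=(\gamma,\beta)$, so that $\<v,x\>=\sum\<\gamma_j,X_j\>+\beta T$. We still denote the components of $\gamma_j$ along $\alpha_i$ and $\zeta$ by $a_i$ and $\omega$.

A factor is \emph{passive} if $\<\gamma_j,X_j\>$ is bounded above on its support, and \emph{active} otherwise. Explicitly:
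\begin{itemize}
\item a Gaussian factor is passive when $\gamma_j=0$;
\item a Poisson or negative factor is passive when all its $a_i$ are $\leq0$ and $\omega$ is not outgoing;
\item a Wishart factor is passive when $-\gamma_j\in\overline\Omega$;
\item a multinomial factor is always passive. We place its origin at a vertex where $\<\gamma_j,\cdot\>$ is maximal, so that all its $a_i$ are $\leq0$. This is a linear change of $x$, and $\beta$ is understood after this change.
\end{itemize}
A passive factor is \emph{continuous} if it is Wishart with $\gamma_j\neq0$, or negative with $\omega\neq0$. If there is such a factor, put $S=[0,\infty)$. Otherwise put $S=\sum_i|a_i|\N$, the sum being over the coordinates $\alpha_i$ of the passive factors.

Let $F_0$ be the product of the active factors, and let $v_0$ consist of their $\gamma_j$ and of $\beta$. When $F_0$ is simple quadratic, we read $v_0$ in its model and consider the condition
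$$(\ast)\qquad v_0\text{ has exactly one exit, or is a lattice vector of order }N_0\text{ with }N_0S\subset\N.$$
By Theorem 3.1, it says that $v_0/\lambda$ is admissible for $F_0$ for all $\lambda\in1+S$.

\st{Theorem 5.1.} For such a product, $v$ is admissible if and only if one of the following holds.
\begin{itemize}
\item[(A)] No factor is active, $\beta>0$, and each factor $F_j$ either satisfies $(1+S)/\beta\subset\Lambda(F_j)$, or is multinomial of exponent $N$ with $N|a_i|\geq\beta$ for all its coordinates.
\item[(B)] There are active factors, and all of them are Gaussian or Poisson. No factor is multinomial or Wishart, and $(\ast)$ holds.
\item[(C)] Exactly one factor is active, and it is negative with exponent $p$. Every other factor satisfies $1/p\in\Lambda(F_j)$, and $(\ast)$ holds.
\end{itemize}

The proof occupies the next two subsections and uses the following remarks. For a passive factor, $Y_j=-\<\gamma_j,X_j\>$ has essential infimum $0$. Hence $\psi_j(u)=\kappa_j(\theta_j+u\gamma_j)$ is analytic, convex and nonincreasing on $[0,\infty)$, and $\psi_j'(u)\to0$. Let $Y$ and $\psi$ be the sums of the $Y_j$ and of the $\psi_j$ over the passive factors. Then $\psi(u)=o(u)$.

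Unless the factor is multinomial, $Y_j$ is distributed as a driftless subordinator at time $1$. This is true even for a Wishart factor, since there $\psi_j(u)-\psi_j(0)=-p\sum_i\log(1+\epsilon_iu)$ with $\epsilon_i\geq0$. For a continuous factor, the subordinator has a gamma component.

\subsection{Necessity}
\st{Proposition 5.2.} Let $v$ be admissible.
\begin{enumerate}
\item Admissibility is preserved if a passive factor is removed.
\item It is preserved if, in a passive Wishart factor, $\gamma_j$ is replaced by $\epsilon\gamma_j$ with $\epsilon\geq0$.
\item Suppose $\gamma_j=0$. For the measure obtained after removing $F_j$, the support of $T$ is contained in $\Lambda(F_j)\cup\{0\}$.
\end{enumerate}

\st{Proof.} A vector is proper if and only if $\beta>0$ or some factor is active. The operations considered do not affect this.

1) Replace $(\theta_j,\sigma)$ by $(\theta_j+s\gamma_j,\ \sigma-\psi_j(s))$. The contribution of $F_j$ to $\Phi(\xi+uv)$ becomes $\psi_j(s+u)-\psi_j(s)$, which tends to $0$ as $s\to\infty$. Section 2.2 applies.

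2) For $\epsilon>0$, the map $(\theta_j,\sigma)\mapsto(\epsilon\theta_j,\ \sigma+pR\log\epsilon)$ preserves $K$. The case $\epsilon=0$ is a limit.

3) Here $e^{-u_v}$ is the transform without $F_j$, evaluated at $\sigma+\kappa_j(\theta_j)$. Fix the other variables and disintegrate with respect to $T$. By uniqueness in $\sigma$, the conditional Laplace transform of $X_j$ is $e^{T\kappa_j}$ for almost every $T$. Finally, $\Lambda(F_j)\cup\{0\}$ is closed by (L2). \hfill$\square$

\st{Proposition 5.3.} Let $v$ be admissible. Then no Wishart factor is active. If a negative factor of exponent $p$ is active, all the other factors are passive and have $1/p$ in their Jorgensen sets.

\st{Proof.} Suppose that a Wishart factor $F_j$ is active. As $\sigma\to-\infty$, the function $u_v$ increases to the exit time of $\theta$ from $\Theta$ in the direction $\gamma$. This is the minimum of the exit times $u_l(\theta_l)$ of the factors, and $u_j$ is finite. Fix the other $\theta_l$, and take $\theta_j$ in a ball on which $u_j$ is the smallest.

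By (L2), $e^{-u_j}$ is a Laplace transform on this ball. Since $u_j$ is homogeneous of degree one, $\<\theta_j,X_j\>$ has variance $0$ under the tilt by $\theta_j$. This holds throughout the ball, so the measure is a point mass and $u_j$ is affine there. The exit points $\theta_j+u_j(\theta_j)\gamma_j$ then fill an open piece of a hyperplane on which $\det$ vanishes. This contradicts the irreducibility of $\det$.

Now let a negative factor be active, and let $\hat\kappa,\hat\theta,\hat\gamma$ refer to the product of the other factors. With $z_0=e^{\sigma/p}$, the boundary equation is $h(u)=z_0\phi(u)$, where
$$h(u)=f(\zeta+u\omega)-\sum z_ie^{a_iu},\qquad \phi(u)=\exp\frac{\beta u+\hat\kappa(\hat\theta+u\hat\gamma)}p.$$
Fix $(\alpha,\zeta)$ in the domain of the negative factor. As this factor is active, $h$ has a first positive zero $u_0$, and $h'(u_0)<0$ by concavity. Let $\hat\theta+u_0\hat\gamma$ be any point of the domain of $\hat\kappa$. For small $z_0$, the root near $u_0$ is the exit time. The one-variable Lagrange formula gives
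$$[z_0]\,e^{-u_v}=\frac{e^{-u_0}}{|h'(u_0)|}\,\phi(u_0),\qquad
[z_0^2]\,e^{-u_v}=\phi(u_0)^2\Big(c-\frac{e^{-u_0}}{h'(u_0)^2}\,\frac{\phi'(u_0)}{\phi(u_0)}\Big),$$
where $c$ depends only on $h$. By (L3) the second coefficient is nonnegative. So $\<\hat\gamma,\hat\kappa'\>$ is bounded above, and the other factors are passive. The first coefficient shows that $e^{\hat\kappa/p}$ is a Laplace transform. \hfill$\square$

\st{Proposition 5.4.} If $v$ is admissible and some factor is active, then $(\ast)$ holds.

\st{Proof.} By Proposition 5.3, $F_0$ is Poisson--Gaussian or negative. By Proposition 5.2, $v_0$ is admissible. In view of Theorem 3.1, we may assume that it is a lattice vector of order $N_0$. Put $y=e^{-u/N_0}$. If $F_0$ is negative, put also $z_0=e^{\sigma/p}$ and $a_0=\beta/p$. After deleting superfluous coordinates of $F_0$, the function $\chi$ of Proposition 3.2 is one of the following:
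$$\begin{array}{ll}
y\,(s-\psi(u))-z_2&(F_0\text{ Poisson}),\\
y\,(s-z_0e^{a_0u+\psi(u)/p})-z_2&(F_0\text{ negative},\ a_0\leq0),\\
sy-z_0e^{\psi(u)/p}&(F_0\text{ negative},\ a_0=1/N_0).
\end{array}$$
Here $s=-\sigma>\psi(0)$ in the first line, and $s=f(\zeta)>0$ in the others. Take $z_0$ and $z_2$ small. In each line $\chi/y$ is a concave function of $u$, positive at $0$ and tending to $-\infty$, and the negative part of $\chi$ is uniformly small. So Proposition 3.2 applies.

We claim that $N'=N_0$. In the first two lines the bracket is positive, nondecreasing and $o(u)$, which proves the claim. In the third line, use the inequality $\chi(u)>\chi(\infty)$ with $2z_0$ in place of $z_0$. It gives $2z_0(e^{\psi(u)/p}-e^{\psi(\infty)/p})\leq sy$ for large $u$. For $z_0$ itself, $\chi(u)-\chi(\infty)$ therefore lies between $sy/2$ and $sy$, and the claim follows.

Consequently $\psi$ or $e^{\psi/p}$ is meromorphic in $y$ at $0$. Since $\psi=o(u)$, in either case $\psi$ is holomorphic there. Then $E(y^{N_0Y})=e^{\psi(u)-\psi(0)}$ is a power series in $y$, and $N_0Y\in\N$ almost surely by (L3). This means that $N_0S\subset\N$. \hfill$\square$

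\vspace{3mm}
The next proof tests positivity against a principal minor, as in the usual proof of Gindikin's theorem, but at first order in a perturbation.

\st{Proposition 5.5.} Let $F$ be a single Wishart factor, and let $v=(-B,\beta)$ be admissible, with $B\in\overline\Omega\setminus\{0\}$. Then $p/\beta\geq(R-1)d/2$.

\st{Proof.} Put $t_0=p/\beta$, $A=-\theta$ and $\sigma=0$, with $\det A>1$. By Proposition 5.2, $(-\epsilon B,\beta)$ is admissible for all $\epsilon\geq0$. Its exit time solves $u=t_0\log\det(A+\epsilon uB)$, and is analytic in $(\epsilon,A)$ near $\epsilon=0$. Let $D$ be differentiation in the direction $-B$. Expanding in $\epsilon$, we find
$$e^{-u}=\det(A)^{-t_0}+\epsilon\,t_0^2\,\frac{\partial}{\partial t}\Big(\frac1tD\det(A)^{-t}\Big)\Big|_{t=t_0}+O(\epsilon^2).$$
The case $\epsilon=0$ gives $t_0\in\mathcal G$. Suppose that $t_0=jd/2$ with $1\leq j\leq R-2$, and let $P$ be a principal minor of order $l=j+2$. Then $b_l(t_0)=0$ and $b_l'(t_0)<0$. By (5),
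$$P(-\partial/\partial A)\,e^{-u}=\epsilon\,t_0\,b_l'(t_0)\,D\big(\det(A)^{-t_0}P(A^{-1})\big)+O(\epsilon^2).$$
Take for $A$ twice the identity. The last factor is then a positive multiple of $t_0\,\mathrm{tr}B+\<c,B\>>0$, where $c$ is the idempotent defining $P$. So the left side is negative for small $\epsilon>0$. However, it is the integral of $P(X)e^{-\<A,X\>}$ against a measure carried by $\overline\Omega$ (Proposition 2.1), and $P\geq0$ there. This is a contradiction. \hfill$\square$

\st{Proof of the `only if' part of Theorem 5.1.} If a negative factor is active, Propositions 5.3 and 5.4 give (C).

\textsc{The case where $F_0$ is Poisson--Gaussian.} Condition $(\ast)$ holds. For $\lambda\in1+S$, lines 1, 2, 3 and 5 of Theorem 3.1 show that, under $\mu_{v_0/\lambda}$, the support of $T$ is $[0,\infty)$. Suppose that some passive factor is Wishart or multinomial, and remove the other passive factors.

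A Wishart factor is excluded by parts 2 and 3 of Proposition 5.2, since $\mathcal G$ omits $(0,d/2)$. In a multinomial factor, delete all the coordinates but one. By (2), the coefficient of $z^2$ is the transform of the signed measure $\lambda^{-1}\binom{NT}2\mu_{v_0/\lambda}$, where $\lambda=1-2a$. This measure is negative on $0<T<1/N$, contrary to (L3). So (B) holds.

\textsc{The case where no factor is active.} Then $\beta>0$. Only Wishart and multinomial factors need attention, the others being infinitely divisible. A Wishart factor with $\gamma_j\neq0$ satisfies (A) by Propositions 5.2 and 5.5.

A multinomial factor, kept alone, gives the vector $(\beta/N,(\beta/N+a_i)_i)$ of model M. By Theorem 3.1 there are two possibilities. Either $N|a_i|\geq\beta$ for all $i$, as allowed in (A); or $N/\beta$ and all the $Na_i/\beta$ are integers and some $a_i$ is $0$. In the second case, delete every coordinate except one with $a_i=0$. Note that in both cases $N|a_i|\geq\beta$ whenever $a_i\neq0$.

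We are left with a factor $F_j$ such that $\gamma_j=0$. Define $S'$ like $S$, using only the other factors. It suffices to prove $(1+S')/\beta\subset\Lambda(F_j)$, because the deleted coordinates only add multiples of $1/N$. We use part 3 of Proposition 5.2.

If one of the other factors is continuous, remove the rest of them. By (L4), the law of $T$ is then equivalent to the law, on $(0,\infty)$, of the passage time at $1$ of $\beta t-Y_t$. Here $Y_t$ is a driftless subordinator with a gamma component. With positive probability, it makes one early jump of nearly any prescribed size and otherwise stays small on a given bounded time interval. Hence the support of $T$ is $[1/\beta,\infty)$.

If none is continuous, apply (2) to the product of the other factors, with $I=\{i;\ a_i<0\}$. Then $U=-(\sigma+\kappa)/\beta$, and
\begin{equation}
e^{-u_v}=\sum_k\frac{z^k}{\lambda_k}\,e^{\sigma T_k}\,[z^k]\,e^{T_k\kappa},\qquad T_k=\lambda_k/\beta.\tag{6}
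\end{equation}
All the coefficients are strictly positive. This is clear for Poisson and negative factors. For a multinomial factor, it holds because $NT_k$ exceeds the sum of the $k_i$ belonging to that factor. Thus every point of $(1+S')/\beta$ is an atom of $T$, and (A) holds. \hfill$\square$

\subsection{Existence}
\st{Proof of the `if' part of Theorem 5.1.}

\textsc{Cases (B) and (C).} We stop a process on a hyperplane. This device is familiar from \cite{LM} and from sequential estimation \cite{St}. Let $\bar v$ be $v$ with the passive $\gamma_j$ replaced by $0$, and let $\hat\kappa$ be the cumulant of the passive factors. Let $\lambda$ run over $(0,\infty)$ if $v_0$ has one exit, and over $\{1/N_0,2/N_0,\ldots\}$ otherwise. Then
$$e^{-\lambda u_{\bar v}}=\int e^{\<\theta_0,X_0\>+\sigma T}\,e^{T\hat\kappa(\hat\theta)}\,\mu_{v_0/\lambda}(dX_0,dT).$$
In case (B), $e^{T\hat\kappa}$ is a Laplace transform for every $T\geq0$. In case (C), the active factor provides an exit other than $a_0=\beta/p$, so Theorem 3.1 shows that $k_0=pT$ lies in $\N$; again $e^{T\hat\kappa}$ is a Laplace transform. Hence $\bar v/\lambda$ is admissible.

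Let $\xi\in\partial K$ satisfy $\partial_v\Phi(\xi)>0$. Since $\partial_{\bar v}\Phi\geq\partial_v\Phi$, we have $u_{\bar v}(\xi)=0$. So the measures $e^{\<\xi,x\>}\mu_{\bar v/\lambda}(dx)$ are the marginals of a L\'evy process, or of a random walk, $(x_\lambda)$. Denote its law by $P_\xi$.

The process $\<v,x_\lambda\>=\lambda-Y(x_\lambda)$ has positive mean rate $\partial_v\Phi/\partial_{\bar v}\Phi$. In continuous time it has no positive jumps. In discrete time its steps lie in $\{1,0,-1,\ldots\}/N_0$, by $(\ast)$. It therefore hits the level $1$ almost surely.

For two such points $\xi$ and $\xi'$, the likelihood ratio up to time $\lambda$ is $e^{\<\xi'-\xi,x_\lambda\>}$. Let $\pi$ be the law under $P_\xi$ of the position at the hitting time, and put $\mu=e^{-\<\xi,x\>}\pi$. The hitting time is also finite under $P_{\xi'}$, so $\int e^{\<\xi',x\>}\mu(dx)=1$ at every exit point $\xi'$. As $\mu$ is carried by $E_v$, its Laplace transform is $e^{-u_v}$.

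\textsc{Case (A) with no continuous factor.} Use (6) for the whole product. The coefficient $[z^k]e^{T_k\kappa}$ is a product over the factors. A factor with $T_k\in\Lambda(F_j)$ contributes a Laplace transform in its remaining variables. A multinomial factor with all $N|a_i|\geq\beta$ contributes a positive constant, as seen above. So $v$ is admissible.

\textsc{Case (A) with a continuous factor.} Assume first that no factor is multinomial. For $T\geq1/\beta$ there is then a measure $\rho_T$ with Laplace transform $e^{T\kappa}$. Write $\lambda=\<v,x\>=\beta T-Y$ and put
$$\Pi(dX,dT)=\frac\lambda T\,1_{\{\lambda>1\}}\,\rho_T(dX)\,dT,\qquad T>1/\beta.$$
The weight $\lambda/T$ is that of Kendall's identity and of the formula of Rouqu\`es presented in \cite[Section 7]{HL}.

With a Wishart factor there is no L\'evy process behind $\rho_T$, but only the projection $Y$ matters. Let $\xi=(\theta,\sigma)\in K$. Under the tilt of $\rho_T$ by $\theta$, the variable $\lambda$ has the law of $Z_T=\beta T-Y_T$, where $(Y_t)$ is a driftless subordinator. The exponent of $Z$ is $\Psi(u)=\Phi(\xi+uv)-\Phi(\xi)$, so that $\Psi(u_v(\xi))=-\Phi(\xi)>0$. By (L4), the image of $e^{\<\xi,x\>}\Pi$ by $\lambda$ is
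$$\int_0^\infty\frac\lambda T\,e^{T\Phi(\xi)}P(Z_T\in d\lambda)\,dT=E\big(e^{\Phi(\xi)T_\lambda}\big)\,d\lambda=e^{-\lambda u_v(\xi)}\,d\lambda\qquad(\lambda>1).$$
Disintegrate $\Pi$ as $\int_1^\infty\Pi_\lambda\,d\lambda$. For almost every $\lambda$, the transform of $\Pi_\lambda$ equals $e^{-\lambda u_v}$ on a countable dense subset of $K$, hence on $K$. By (L2), $v/\lambda$ is admissible for every $\lambda\geq1$.

Now restore the multinomial factors. Since $S=[0,\infty)$, they all satisfy $N|a_i|\geq\beta$. Apply (2) to their coordinates, and let $\bar\mu_\lambda$ be the measures just constructed. The coefficient $[z^k]e^{-\lambda_kU}$ is the transform of
$$\Big([z^k]\prod_j\big(1+\textstyle\sum_iz_{ji}\big)^{N_jT}\Big)\,\bar\mu_{\lambda_k}.$$
By Proposition 2.1, we have $Y\geq0$, and hence $T\geq\lambda_k/\beta$, on the support of $\bar\mu_{\lambda_k}$. So $N_jT>\sum_ik_{ji}$ there, and this measure is positive. \hfill$\square$

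\st{Example.} For a single Wishart family, the admissible vectors are the $(-B,\beta)$ with $\beta>0$ such that either $B=0$ and $p/\beta\in\mathcal G$, or $B\in\overline\Omega\setminus\{0\}$ and $p/\beta\geq(R-1)d/2$. In the second case the Jorgensen set is a closed half-line: the isolated points of the Gindikin set do not survive.

\subsection{When two products are in the same orbit}
Hassairi and Letac observed, in the comments to their Theorem 5.2, that transforms of Wishart or of diagonal variance functions need not be polynomial. We make this precise. Call a product \emph{exceptional} if it is one of the following:
\begin{itemize}
\item a product of Gaussian and Poisson factors;
\item a single multinomial or negative factor;
\item the product of one multinomial and one negative factor, with $p=N$.
\end{itemize}

\st{Theorem 5.6.} The exceptional products are simple cubic. If $F$ is any other product of Section 5.1, the only members of its $G$-orbit with a polynomial variance function are those of its $G_0$-orbit. In particular, two non-exceptional products are in the same $G$-orbit if and only if they are in the same $G_0$-orbit.

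\st{Proof.} The first two kinds of exceptional products are simple quadratic. For the third, $K$ has the equation $e^{\sigma/N}(1+\sum e^{\alpha_i})+\sum e^{\alpha_i'}<f(\zeta)$, which is a model in suitable linear coordinates.

Suppose that $F_v$ has a polynomial variance function. If $\gamma=0$, then $g\in G_0$. Assume $\gamma\neq0$, and let $V_2$ be the part of degree two of $V_F$. Multiply (1) by $T$ and set $T=0$ on $E_v$. This gives $\theta^TV_2(X)\theta=0$ whenever $\<\theta,X\>=0$ and $\<\gamma,X\>=1$. By homogeneity and continuity, it holds for all orthogonal pairs $(\theta,X)$.

A Wishart factor is therefore impossible, since its block of $V_2$ is positive definite on $\Omega$ and has order at least $3$. For the other factors the block is $\epsilon_jX_jX_j^T$. Here $\epsilon_j=0$ for Gaussian and Poisson factors, $\epsilon_j=-1/N$ for multinomial ones, and $\epsilon_j=1/p$ for negative ones. Thus $\sum\epsilon_js_j^2=0$ whenever $\sum s_j=0$, which forces $\epsilon_i+\epsilon_j=0$ for $i\neq j$. Hence all the $\epsilon_j$ vanish, or $q=1$, or $q=2$ and $\epsilon_1=-\epsilon_2$. In each case $F$ is exceptional. \hfill$\square$

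\section{Conclusion}
The count of $n+3$ orbits is replaced by a description of their elements, and the description extends to products.
\begin{itemize}
\item A simple cubic family corresponds to a vector with exactly one exit or to a lattice vector. Its measure, Jorgensen set and affine class are read from this vector (Theorems 3.1 and 4.1).
\item For a finite product of simple quadratic and Wishart families, conditions (A), (B) and (C) decide whether $T_g(V)$ is a variance function (Theorem 5.1).
\item Among these products, $G$ identifies different $G_0$-orbits only inside the $n+3$ simple cubic orbits (Theorem 5.6).
\end{itemize}

\end{document}
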